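# Robust Correlation Clustering without Extra Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Robust-Correlation-Clustering, we delete $m$ of the $n$ vertices of a graph whose edges are labeled $+$ or $-$, and cluster the rest with as few mis-classified edges as possible. Devvrit, Krishnaswamy and Rajaraman showed that every finite approximation factor is NP-hard to achieve within the budget $m$, and gave an algorithm for complete graphs that deletes up to $6m$ vertices. We ask how many additional errors it takes to respect the budget.

For complete graphs and fixed $\varepsilon>0$, we turn any polynomial-time $\alpha$-approximation for ordinary Correlation-Clustering into a randomized polynomial-time algorithm that deletes at most $m$ vertices and has cost at most
$$(\alpha+\varepsilon)\,\mathsf{Opt}+O\!\left(\frac{m^2(\log\log n)^2}{\log n}\right).$$
Under the randomized Exponential Time Hypothesis, the additive term cannot be lowered to $m^2/(\log n)^{1+\delta}$ for any $\delta>0$, whatever the multiplicative factor. More generally, we obtain additive error $m^2/r$ in time $2^{O_\varepsilon(r\log^2 r)}n^{O(1)}$, and no additive error in time $2^{O_\varepsilon(m\log m)}n^{O(1)}$. Under the same hypothesis, the powers of $r$ and $m$ in these exponents are optimal. On general graphs, every additive error polynomial in $m$ is NP-hard to achieve.

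**Keywords and phrases** Correlation Clustering, Outliers, Additive Approximation, Parameterized Approximation

## 1 Introduction

Correlation clustering [6] groups objects using only judgments of whether two objects are alike. The input is a graph whose edges are labeled $+$ (similar) or $-$ (dissimilar). An *error* of a clustering is a $+$ edge between two clusters or a $-$ edge inside a cluster, and the *cost* of the clustering is its number of errors. We write $\mathsf{cc}(G)$ for the minimum cost. Graphs are complete unless we say otherwise.

A few corrupted objects can account for most of the errors. For this reason, Devvrit, Krishnaswamy and Rajaraman [11] proposed the following problem.

▶ **Problem 1** (Robust-Correlation-Clustering). *Given a labeled graph $G$ on a set $V$ of $n$ vertices and a budget $1\le m\le n$, choose a set $X$ of at most $m$ outliers and a clustering of $G-X$ so as to minimize the cost. The optimal value is $\mathsf{Opt}=\mathsf{Opt}_m(G)=\min_{|X|\le m}\mathsf{cc}(G-X)$.*

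They proved that deciding whether $\mathsf{Opt}=0$ is NP-hard, which rules out every finite approximation factor. They therefore relaxed the budget, and obtained cost $6\,\mathsf{Opt}$ with $6m$ outliers.

Relaxing the budget has a price. If five percent of a dataset is corrupted, such an algorithm may discard thirty percent. The hardness proof, on the other hand, only separates cost $0$ from cost $1$. It does not tell us whether an algorithm that respects the budget must make a handful of additional errors, or as many as $mn$.

▶ **Question 2.** *How large an additive error is needed to approximate* Robust-Correlation-Clustering *with no violation of the outlier budget?*

The obvious approaches give errors that grow with $n$. Putting back the surplus outliers of a bi-criteria solution can cost about $n$ per vertex. Approximation schemes for dense problems [4] have additive error $\varepsilon n^2$.

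### 1.1 Our Results

Our main result is that the outliers can be chosen almost optimally. This holds even though the quantity being minimized, $\mathsf{cc}(G-X)$, is APX-hard to evaluate [9].

▶ **Theorem 3.** *For every $\varepsilon\in(0,1)$ there are a constant $c_\varepsilon=2^{O(1/\varepsilon)}$ and a randomized algorithm with the following property. Given a complete labeled graph $G$, a budget $m$ and an integer $r\ge2$, it runs in time $2^{c_\varepsilon r\log^2 r}n^{O(1)}$ and returns a set $X$ of at most $m$ vertices. With probability at least $1-2^{-n}$,*
$$\mathsf{cc}(G-X)\le(1+\varepsilon)\,\mathsf{Opt}+m^2/r .$$
*In time $2^{c_\varepsilon m\log (m+1)}n^{O(1)}$, the same guarantee can be achieved without the term $m^2/r$.*

We may now run any Correlation-Clustering algorithm on $G-X$, repeating it if its guarantee holds in expectation. Rescaling $\varepsilon$ and $r$ gives the following corollary. Its first part takes $r=\Theta(\log n/(\log\log n)^2)$.

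▶ **Corollary 4.** *Suppose* Correlation-Clustering *on complete graphs has a polynomial-time $\alpha$-approximation for a constant $\alpha$, and fix $\varepsilon>0$. On complete graphs one can find, with high probability, a solution with at most $m$ outliers and cost at most*

- *(a) $(\alpha+\varepsilon)\,\mathsf{Opt}+O\big(m^2(\log\log n)^2/\log n\big)$, in polynomial time;*
- *(b) $(\alpha+\varepsilon)\,\mathsf{Opt}+m^2/r$, in time $2^{O_\varepsilon(r\log^2r)}n^{O(1)}$;*
- *(c) $(\alpha+\varepsilon)\,\mathsf{Opt}$, in time $2^{O_\varepsilon(m\log (m+1))}n^{O(1)}$.*

With the recent algorithm of Azizeddin and Kipouridis [5], the factor $\alpha+\varepsilon$ can be taken to be $4/3$. Part (b) also shows that the inapproximability result of [11] is confined to instances of small cost: once $\mathsf{Opt}\ge m^2(\log\log n)^2/\log n$, it gives a purely multiplicative $(\alpha+\varepsilon)$-approximation in polynomial time. Our running times are doubly exponential in $1/\varepsilon$, and we do not know whether this is necessary.

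We next show that all three parts are nearly optimal. The lower bounds hold on instances with $\mathsf{Opt}=0$, so they apply whatever multiplicative factor is allowed.

▶ **Theorem 5.** *Assume the randomized Exponential Time Hypothesis (ETH). There is a constant $b>1$ such that, for every $\delta\in(0,1)$, no algorithm that is given a complete instance with $\mathsf{Opt}=0$ finds, with probability $2/3$, a solution with at most $bm$ outliers and cost at most*

- *(a) $m^2/(\log n)^{1+\delta}$, in polynomial time;*
- *(b) $m^2/r$, in time $2^{O(r^{1-\delta})}n^{O(1)}$, where $r\le m$ is part of the input;*
- *(c) $0$, in time $2^{O(m^{1-\delta})}n^{O(1)}$.*

*Moreover, cost $m^{2-\delta}$ is NP-hard to achieve on such instances for every constant $1\le b<\sqrt2$, and for every $1\le b<2$ under the Unique Games Conjecture.*

Under the randomized ETH, the answer to Question 2 for polynomial time is therefore $m^2/(\log n)^{1\pm o(1)}$. Finally, we show that completeness of the graph is essential.

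▶ **Theorem 6.** *For every $\delta\in(0,1)$, it is NP-hard on general graphs to distinguish $\mathsf{Opt}=0$ from $\mathsf{Opt}\ge n^{1-\delta}$, even when $m\le n^{\delta}$.*

### 1.2 Related Work

Without outliers, the approximation factor on complete graphs has fallen from $4$ [9] to $1.485+\varepsilon$ [8], and in recent preprints to $1.3865+\varepsilon$ [14] and slightly below $4/3$ [5].

The case $\mathsf{Opt}=0$ of Problem 1 is Cluster Vertex Deletion, for which the number of deleted vertices can be approximated within a factor of $2$ [3]. To our knowledge, the guarantees previously available for Problem 1 with an exact budget come from general methods. One can enumerate all $\binom nm$ outlier sets, use Cai's algorithm [7], which is exponential in $m+\mathsf{Opt}$, or accept additive error $\varepsilon n^2$ [4]. For $k$-median and $k$-means, Agrawal et al. [2] reduce the problem with outliers to the problem without them, in time that is fixed-parameter tractable in $k$ and $m$. Corollary 4(c) is a counterpart in which the number of clusters is unrestricted.

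We build on several known ideas. Lemma 7 uses local moves in the manner of [11, Section 2] and of preclustering [10]. Linearizing a quadratic objective by exhaustive sampling is due to Arora, Karger and Karpinski [4]. Fotakis, Lampis and Paschos [13] extended it to sparser instances, and derived nearly matching lower bounds from quasi-linear PCPs; Theorem 5 follows the same plan. Our rounding step is the pipage rounding of Ageev and Sviridenko [1]. The errors in [4, 13] are measured against the size of the whole instance. Our main work is to make them depend on $m$, while an APX-hard clustering problem remains on the other vertices.

### 1.3 Paper Outline

Section 2 studies optimal clusterings of graphs that are well clustered outside a small set. Section 3 proves Theorem 5, and Section 4 proves Theorem 3. General graphs are treated in Appendix A. Throughout, *neighbors* are vertices joined by a $+$ edge, and $N[v]$ consists of $v$ and its neighbors.

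## 2 Structure of the Correlation-Clustering Objective

Suppose that, outside a small set $A$, the graph has a clustering with few errors at each vertex. We first show that optimal solutions mostly preserve its large clusters. We then deduce that its errors have little effect on which outliers are best.

### 2.1 Optimal Solutions Preserve Large Clusters

We use the following fact repeatedly. If a cluster of an optimal clustering is divided into two sets, then at least half of the pairs between them are $+$ edges, since otherwise splitting the cluster lowers the cost.

▶ **Lemma 7.** *Let $H$ be a complete labeled graph, let $A\subseteq V(H)$, and let $\Delta\ge0$. Suppose $H-A$ has a clustering, whose clusters we call* parts, *in which every vertex is in at most $\Delta$ errors. Let $\mathcal C$ be an optimal clustering of $H$. Call $S\in\mathcal C$* crowded *if $|S\cap A|\ge|S|/8$, and let $Z$ be the union of the crowded clusters, so that $|Z|\le8|A|$.*

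- *(a) If $S\in\mathcal C$ is not crowded and $|S|\ge8\Delta$, then $S\setminus A$ lies in one part.*
- *(b) If a part $K$ satisfies $|K\setminus Z|>30\Delta$, then $K\setminus Z=S\setminus A$ for some $S\in\mathcal C$ that is not crowded.*

**Proof.** (a) Suppose $S$ meets at least two parts, and let $T$ be its smallest nonempty intersection with a part. Then $|S\setminus T|\ge|S|/2$, so some $u\in T$ has at least $|S|/4$ neighbors in $S\setminus T$. But $u$ has at most $|S\cap A|+\Delta<|S|/4$ such neighbors, a contradiction.

(b) The clusters meeting $K\setminus Z$ are not crowded. Among them, choose $S_1$ to maximize $t=|S_1\cap K|$.

Suppose first that $t<8\Delta$. By (a), each of these clusters has size less than $\max(8\Delta,8t/7)<10\Delta$. Make $K\setminus Z$ a new cluster. A vertex of $K\setminus Z$ is newly joined to at least $|K\setminus Z|-t$ vertices, of which at most $\Delta$ are not its neighbors. It is separated from at most $10\Delta$ vertices. Since each newly joined pair is counted at both ends, the cost falls by at least
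$$|K\setminus Z|\left(\tfrac12\big(|K\setminus Z|-t-2\Delta\big)-10\Delta\right)>0,$$
a contradiction.

Hence $t\ge8\Delta$. By (a), $S_1\setminus A=S_1\cap K$, and so $|S_1\cap A|<t/7$. Suppose another cluster $S_2$ meets $K\setminus Z$. Then $|S_2\cap A|<t/7$ as well. This is immediate if $|S_2|<8\Delta$, and follows from (a) and the choice of $S_1$ otherwise. Moving all of $S_2\cap K$ into $S_1$ saves at least
$$t-2\Delta-|S_1\cap A|-|S_2\cap A|\ \ge\ t\left(1-\tfrac14-\tfrac27\right)>0$$
per moved vertex. So no such $S_2$ exists. ◀

### 2.2 Low-Degree Errors Hardly Affect the Choice of Outliers

▶ **Definition 8.** *An $(a,\sigma)$-*core *of $G$ is a set $A$ with $|A|+m\le a$, together with a clustering $\mathcal K_0$ of $G-A$ in which every vertex is in at most $\sigma$ errors.*

*A part of $\mathcal K_0$ is* large *if it has more than $60\sigma$ vertices. Let $U$ be the union of the other parts, and let $\mathcal K$ consist of the large parts and the singletons of $U$. The* cleaned graph *$G'$ is obtained from $G$ by relabeling edges inside $V\setminus A$ so that $\mathcal K$ has cost zero on $G'-A$.*

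Cleaning may relabel far more than $\sigma a$ edges. Nevertheless, it changes the value of every outlier set by nearly the same amount. Our algorithm never computes this amount.

▶ **Lemma 9.** *There is a number $\Phi\ge0$ such that every $X\subseteq V$ with $|X|\le m$ satisfies*
$$\big|\mathsf{cc}(G-X)-\mathsf{cc}(G'-X)-\Phi\big|\le4000\,\sigma a .$$

**Proof.** Let $F$ be the set of errors of $\mathcal K_0$ that have an end in a large part. The relabeled edges are those of $F$ and the $+$ edges of $G[U]$. Each vertex is in at most $\sigma$ edges of $F$, and in at most $61\sigma$ relabeled edges altogether. Put
$$\Phi=|F|+\mathsf{cc}(G[U]).$$

*Upper bound on $\mathsf{cc}(G-X)$.* Take an optimal clustering of $G'-X$. Apply Lemma 7 with $\Delta=0$, restricting $A$ and $\mathcal K$ to $V\setminus X$. If a cluster $S$ that is not crowded contains $u\in U$, then $S\setminus A=\{u\}$, which forces $S=\{u\}$. So all vertices of $U'=U\setminus(Z\cup X)$ are singletons.

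Recluster $U'$ according to an optimal clustering of $G[U]$, and evaluate the result in $G$. There are at most $\mathsf{cc}(G[U])$ errors inside $U'$. Any other new error is a relabeled edge that belongs to $F$ or meets $Z$. Hence
$$\mathsf{cc}(G-X)\le\mathsf{cc}(G'-X)+\Phi+61\sigma\cdot8a .$$

*Lower bound on $\mathsf{cc}(G-X)$.* Take an optimal clustering $\mathcal C$ of $G-X$. Apply Lemma 7 with $\Delta=\sigma$, restricting $A$ and $\mathcal K_0$ to $V\setminus X$. Let $B$ be the union of $A$, $X$, $Z$, and all large parts $K$ with $|K\setminus(Z\cup X)|\le30\sigma$. More than half of each such part lies in $Z\cup X$. Therefore $|B|\le|A|+2(8|A|+m)\le17a$.

By Lemma 7(b), $\mathcal C$ agrees with $\mathcal K$ on every pair in $V\setminus B$ that has an end in a large part. So the number of errors of $\mathcal C$ inside $V\setminus B$ is at least
$$|F|-\sigma|B|+\mathsf{cc}(G[U\setminus B])\ \ge\ \Phi-62\sigma|B| .$$
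The inequality holds because the vertices of $U\cap B$ can be added to a clustering of $G[U\setminus B]$ as singletons, at cost at most $61\sigma$ each.

Form $\mathcal C'$ from $\mathcal C$ by making every vertex of $U\setminus B$ a singleton. In $G'$, the clustering $\mathcal C'$ has no errors inside $V\setminus B$. By Lemma 7(a), every cluster that we split has size at most $\max(8\sigma,\frac87\cdot60\sigma)\le69\sigma$. A pair meeting $B$ can become an error only by being relabeled or split, and there are at most $(61+69)\sigma|B|$ such pairs. Thus
$$\mathsf{cc}(G'-X)\le\mathsf{cc}(G-X)-\Phi+192\sigma\cdot17a. \qquad ◀$$

## 3 Exact Budgets on Complete Graphs: Hardness

We replace each vertex in the reduction of [11, Section 3] by $t$ copies. Let $J$ be an unlabeled graph on $N$ vertices, and let $1\le c\le N$ and $t\ge1$ be integers. For each vertex $v$ of $J$, create two blocks $P_v$ and $P'_v$ of $t$ vertices each. Label $+$ all pairs inside $P_v\cup P'_v$, and all pairs between $P_u$ and $P_v$ when $uv\in E(J)$. Label all other pairs $-$. This instance has $n=2Nt$ vertices, and we set $m=ct$.

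▶ **Lemma 10.** *If $J$ has a vertex cover of size at most $c$, then $\mathsf{Opt}=0$.*

**Proof.** Delete $P_v$ for each $v$ in the cover. The remaining $+$ edges form disjoint cliques. ◀

▶ **Lemma 11.** *For all $1\le b<\beta\le2$ there is a constant $\gamma\in(0,1/4)$ with the following property. Any solution with at most $bm$ outliers and cost at most $\gamma m^2/c$ yields, in polynomial time, a vertex cover of $J$ of size at most $\beta c$.*

**Proof.** Define $\theta\in(0,1)$ by $b/(1-\theta)=(b+\beta)/2$, and put $\gamma=\theta^2(\beta-b)/4$. Let $Y$ consist of the vertices $v$ for which $P_v\cup P'_v$ contains at least $(1-\theta)t$ outliers. Then $|Y|\le(b+\beta)c/2$. Let $M$ be a maximal matching in $J-Y$.

For $uv\in M$, choose $h=\lceil\theta t\rceil$ surviving vertices from each of $P'_u$, $P_u$ and $P_v$. They span $h^3$ triangles with labels $+,+,-$. Each triangle contains an error, and each pair lies in at most $h$ of the triangles. So these vertices span at least $h^2\ge\theta^2t^2$ errors.

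Different edges of $M$ use disjoint blocks. Hence $|M|\theta^2t^2\le\gamma ct^2$, that is, $2|M|\le(\beta-b)c/2$. The set $Y$ together with the ends of $M$ is the required cover. ◀

**Proof of Theorem 5.** Dinur's quasi-linear PCP theorem [12], followed by the standard reduction from 3SAT to Vertex Cover, gives a constant $\beta\in(1,2]$ and the following polynomial-time reduction. A formula with $q$ clauses is mapped to a pair $(J,c)$ with $N\le q\,(\log q)^{O(1)}$. If the formula is satisfiable, $J$ has a vertex cover of size $c$. Otherwise every vertex cover is larger than $\beta c$. By the sparsification lemma [15], the randomized ETH implies that these cases cannot be distinguished in time $2^{O(N^{1-\delta'})}$ for any $\delta'>0$.

Set $b=(1+\beta)/2$, and take $\gamma$ from Lemma 11. We choose the remaining parameters as follows.

- For (a), let $t=2^{\lceil(N/\gamma)^{1/(1+\delta)}\rceil}$. Then $(\log n)^{1+\delta}\ge c/\gamma$ and $n^{O(1)}=2^{O(N^{1/(1+\delta)})}$.
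- For (b), let $r=t=\lceil N/\gamma\rceil$.
- For (c), let $t=1$.

In each case the promised cost is at most $\gamma m^2/c$. By Lemmas 10 and 11, the algorithm would distinguish the two cases in time $2^{O(N^{1-\delta'})}$ for some $\delta'>0$.

For the last statement, take any $1\le b<\beta\le2$ and let $t=\lceil(N/\gamma)^{1/\delta}\rceil$, so that $m^{2-\delta}\le\gamma m^2/c$. Trying every $c$ gives a polynomial-time $\beta$-approximation for Vertex Cover. Such an approximation is NP-hard for $\beta<\sqrt2$ [16], and for $\beta<2$ under the Unique Games Conjecture [17]. ◀

## 4 Exact Budgets on Complete Graphs: Algorithms

We first assume that an upper bound $k$ on $\mathsf{Opt}$ is given, and aim for additive error $O(\eta k)$. Section 4.5 removes this assumption.

### 4.1 The Algorithm

The algorithm has four steps.

---

**Algorithm 1** SelectOutliers$(G,m,k,\eta)$.

**Step 1.** Find an $(a,\sigma)$-core with $\sigma a=\eta k$ and $a\le2^{O(1/\eta)}m$ (Section 4.2). If this fails, return $\emptyset$.

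**Step 2.** Form the cleaned graph $G'$.

**Step 3.** Give each vertex a short list of *labels*, each of which deletes the vertex or names its cluster (Section 4.3). Every vertex outside the core has a *default* label, which places it in its own part. Vertices of the core have no default label.

**Step 4.** Sample vertices and enumerate their labels. For each guess, solve and round a linear program (Section 4.4). Return the outliers of the labeling of least cost in $G'$, or $\emptyset$ if no labeling was produced.

---

▶ **Theorem 12.** *Let $k\ge1$, $0<\eta\le10^{-4}$ and $r_k=2+m^2/k$. Algorithm 1 returns a set $X$ of at most $m$ vertices in time*
$$\exp\!\big(2^{O(1/\eta)}\cdot\min\{m,\ r_k\log r_k\}\cdot\log r_k\big)\,n^{O(1)}.$$
*If $k\ge\mathsf{Opt}$, then $\mathsf{cc}(G-X)\le\mathsf{Opt}+10^4\eta k$ with probability at least $1-2^{-n-1}$.*

**Proof.** We combine Lemma 9 with Lemmas 13, 14, 15 and 19, which are proved below. Put $s=9a$, so that $\sigma s=9\eta k$.

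Suppose $k\ge\mathsf{Opt}$. Step 1 succeeds by Lemma 13, and Lemma 9 gives $\mathsf{Opt}_m(G')\le k+4000\eta k\le2k$. By Lemma 15, some labeling from the lists has at most $m$ outliers, at most $s$ non-default vertices, and cost at most $\mathsf{Opt}_m(G')+117\eta k\le3k$. By Lemma 19, with the stated probability, Step 4 finds a labeling whose cost is larger by at most $12\eta k+72\eta k$. Applying Lemma 9 to $X$ and to an optimal outlier set for $G$ gives
$$\mathsf{cc}(G-X)\le\mathsf{Opt}+(8000+201)\eta k .$$

For the running time, put $\omega=2+a/\sigma=2+a^2/(\eta k)\le2^{O(1/\eta)}r_k$. By Lemma 14, the parameter $\Gamma$ of Lemma 19 is $O(\omega^3/\eta^3)$. The sampling rate $\rho$ of that lemma satisfies $\rho s\le\min\{9a,\ 72\,\omega\ln\Gamma/\eta^2\}$. Substituting these bounds into Lemma 19 gives the claim. ◀

### 4.2 Finding a Core

Enlarging $A$ lowers $\sigma$ but raises $a$. The product $\sigma a$ eventually becomes small because the harmonic series diverges.

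▶ **Lemma 13.** *There is a polynomial-time procedure that either fails or returns an $(a,\sigma)$-core with $\sigma a=\eta k$ and $a\le7e^{48/\eta}m$. It does not fail if $k\ge\mathsf{Opt}$.*

**Proof.** The deterministic LP step of [11, Lemmas 21 and 22] finds a set $X_0$ with $|X_0|\le6m$ and $\mathsf{cc}(G-X_0)\le6\,\mathsf{Opt}$. Cluster $G-X_0$ with the deterministic $4$-approximation of [9], and fail if the cost exceeds $24k$.

Sort the vertices of $G-X_0$ by their numbers of errors $d_1\ge d_2\ge\cdots$, and extend this sequence by zeros. Let $i\ge0$ be the least index with $d_{i+1}\le\eta k/(7m+i)$. Then
$$48k\ \ge\ \sum_{j=0}^{i-1}d_{j+1}\ \ge\ \sum_{j=0}^{i-1}\frac{\eta k}{7m+j}\ \ge\ \eta k\ln\frac{7m+i}{7m}.$$
Let $A$ consist of $X_0$ and the first $i$ vertices, and let $\mathcal K_0$ be the clustering restricted to $V\setminus A$. Take $a=7m+i$ and $\sigma=\eta k/a$. ◀

### 4.3 Constructing the Lists

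In Sections 4.3 and 4.4, neighborhoods and costs refer to $G'$, and *parts* are members of $\mathcal K$. The labels are:

- $\bot$, which deletes a vertex;
- $\circ$, which makes it a singleton;
- one label for each part;
- $\lceil3a/\sigma\rceil$ *free* labels.

Vertices that share a part label or a free label form a cluster. The default label of $u\in V\setminus A$ is its own part. Recall that $s=9a$, and put
$$L=s+2k/\sigma=s+2a/\eta,\qquad \Lambda=2L+2s .$$

For $v\in V$ and $K\in\mathcal K\cup\{\emptyset\}$, let
$$e(v,K)=\big|(N[v]\setminus A)\,\triangle\,K\big| .$$
Let $K(v)$ be a minimizer and $e(v)$ the minimum. If $v\notin A$, then $K(v)$ is the part of $v$ and $e(v)=0$. When $K(v)=\emptyset$ is used as a label, it means $\circ$.

A vertex $p\in A$ is *wild* if $e(p)>L$, and *tame* otherwise. A part is *huge* if it has more than $\Lambda$ vertices. The *conflict set* of a tame vertex $p$ is
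$$M(p)=\begin{cases}(N[p]\setminus A)\,\triangle\,K(p)&\text{if $K(p)$ is huge,}\\ N[p]\setminus A&\text{otherwise.}\end{cases}$$
Let $W_0$ be the set of vertices that lie in $M(p)$ for at least $\sigma$ tame vertices $p$. A part that is not huge is *busy* if it contains at least $\sigma$ vertices of $W_0$, and *quiet* otherwise. Let $W$ be the union of $A$, $W_0$ and the busy parts. The lists are as follows.

| Vertex | List |
|---|---|
| $u\notin W$ | the default label |
| $u\in W\setminus A$ | the default label, $\bot$, $\circ$, the free labels |
| tame $p$ | $K(p)$, $\bot$, $\circ$, the free labels, all parts containing at least $\sigma$ neighbors of $p$ |
| wild $p$ | $K(p)$, $\bot$ |

Let $I$ be the set of pairs $(v,\ell)$ in which $\ell$ is a non-default label in the list of $v$.

▶ **Lemma 14.** *$|I|=O(a\,\omega^3/\eta^3)$, where $\omega=2+a/\sigma$.*

**Proof.** We have $L,\Lambda=O(a/\eta)$. Each conflict set has at most $L+\Lambda$ vertices, so $|W_0|\le a(L+\Lambda)/\sigma=O(a\omega/\eta)$. There are at most $|W_0|/\sigma$ busy parts, each of size at most $\Lambda$. Hence $|W|=O(a\omega^2/\eta^2)$.

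A tame vertex $p$ has at most $L$ neighbors in parts other than $K(p)$. So every list has $O(1+a/\sigma+L/\sigma)=O(\omega/\eta)$ labels. ◀

▶ **Lemma 15.** *Suppose $\mathsf{Opt}_m(G')\le2k$. Then some labeling from the lists has at most $m$ outliers, at most $s$ non-default vertices, and cost at most $\mathsf{Opt}_m(G')+13\sigma s$.*

**Proof.** Take an optimal solution for $G'$, with outliers $D$ and clustering $\mathcal C$. Apply Lemma 7 to $G'-D$ with $\Delta=0$. Put $B=A\cup D\cup Z$, so that $|B|\le s$.

For each part $K\not\subseteq B$ there is a cluster $S_K$ with $S_K\setminus A=K\setminus B$. We call $S_K$ the *home* of $K$, and the vertices of $S_K\cap A$ its *guests*. Homes are not crowded, and all other clusters are.

The *position* of $v\in B\setminus D$ is $K$ if $v\in S_K$, and is $\emptyset$ if $v$ is in a crowded cluster. If $v$ has position $K$, its number of errors with $V\setminus B$ is
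$$\big|(N[v]\,\triangle\,K)\setminus B\big|\ \in\ [\,e(v,K)-s,\ e(v,K)\,]. \tag{1}$$
We first establish three properties of this optimal solution.

▷ **Claim 16.** At most $\sigma$ wild vertices lie outside $D$.

*Proof.* By (1), each has more than $L-s=2k/\sigma$ errors with $V\setminus B$. These sets of errors are disjoint, and the total cost is at most $2k$. ◁

▷ **Claim 17.** Let $K$ be huge, and let $v\notin D$ be a vertex that is not wild. Then $v\in S_K$ if and only if $K(v)=K$.

*Proof.* The home $S_K$ exists because $|K|>s$. The claim is clear for $v\notin B$.

If it fails for some $v\in B$, then the position $K'$ of $v$ differs from $K(v)$, and one of the two is huge. Since they are disjoint, $e(v,K')+e(v)\ge|K'\triangle K(v)|>\Lambda$. By (1), $v$ is in more than $\Lambda-L-s=L+s$ errors.

Move $v$ to the home of $K(v)$, or make it a singleton if $K(v)\subseteq B$. It then has at most $e(v)\le L$ errors with $V\setminus B$, and at most $s$ with $B$. This contradicts optimality. ◁

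▷ **Claim 18.** The home of a quiet part has at most $6\sigma$ guests.

*Proof.* Suppose the home has $g$ guests and $h$ other vertices, so that $g<h$. At least $gh/2$ of the pairs between these two sets are $+$ edges.

By Claim 16, at most $\sigma h$ of these edges have a wild end. Since the part is quiet, at most $\sigma g$ have an end in $W_0$. Each remaining edge joins a tame $p$ to some $u\notin W_0$, and $u\in M(p)$ because the part of $u$ is not huge. So at most $\sigma h$ edges remain. It follows that $gh/2\le3\sigma h$. ◁

We now build the labeling in three stages.

1. Label $D$ by $\bot$. Give the label $\circ$ to each vertex of $B\setminus D$ whose cluster has fewer than $3\sigma$ vertices and is not the home of a huge part. Give distinct free labels to the remaining crowded clusters, of which there are at most $8a/(3\sigma)$. Every other vertex lies in a home $S_K$ and receives the label $K$.
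2. Relabel each wild vertex $p\notin D$ by $K(p)$.
3. Give each vertex of $B\setminus W$ its default label, even if it was deleted. We call these vertices *restored*.

All outliers lie in $D$, and all non-default vertices lie in $B$. To see that the lists are respected, only a tame guest $p$ with label $K$ needs an argument. If $K$ is huge, then $K=K(p)$ by Claim 17. Otherwise $|S_K|\ge3\sigma$. The vertex $p$ has at least $(|S_K|-1)/2$ neighbors in $S_K$, and fewer than $|S_K|/8-1$ of them are in $A$. So it has at least $3|S_K|/8\ge\sigma$ neighbors in $K$.

To bound the increase in cost, we divide the pairs into three classes.

*Pairs with a wild vertex.* By (1), a wild vertex $p\notin D$ had at least $e(p)-s$ errors with $V\setminus B$. It now has at most $e(p)$ errors with $V\setminus B$, and at most $s$ with $B$. By Claim 16, the increase on this class is at most $2\sigma s$.

*Pairs with no wild or restored vertex.* These change only when stage 1 detaches a vertex of $B$ from a cluster of size less than $3\sigma$. The increase is at most $3\sigma s$.

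*Pairs with a restored vertex and no wild vertex.* Let $u$ be restored, and let $K$ be its part. Then $u\notin W_0$, and $K$ is huge or quiet. No vertex of another part has the label $K$, so $u$ has no errors with other parts.

If $K$ is huge, Claim 17 shows that a surviving vertex $v$ that is not wild has the label $K$ exactly when $K(v)=K$. So every error at $u$ in this class is with a tame $p$ such that $u\in M(p)$. There are fewer than $\sigma$ of these.

If $K$ is quiet, an error at $u$ in this class is of one of three kinds:

- with a non-default vertex of $K$, which is one of the fewer than $\sigma$ vertices of $K\cap W_0$;
- with a tame neighbor $p$, which is one of the fewer than $\sigma$ tame vertices with $u\in M(p)$;
- with a tame vertex labeled $K$, which is one of at most $6\sigma$ guests by Claim 18.

Thus this class contains at most $8\sigma s$ errors. The three bounds sum to $13\sigma s$. ◀

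### 4.4 Sampling and Rounding

It remains to search for a labeling like that of Lemma 15. We adapt exhaustive sampling [4, 13] in two ways. First, we charge each error to its non-default ends, so that the additive error depends on $s$ and not on $n$. Second, the linear program pays a penalty for inaccurate estimates. This avoids a union bound over all estimates, which would put factors of $\log m$ into the exponent.

▶ **Lemma 19.** *Let $\Gamma=3+|I|/s$ and $\rho=\min\{1,\ 8\ln\Gamma/(\eta^2\sigma)\}$. There is a randomized procedure that runs in time $(e\Gamma)^{8\rho s}(n+|I|)^{O(1)}$ and only produces labelings with at most $m$ outliers. Suppose some labeling $x^*$ from the lists has at most $m$ outliers, at most $s$ non-default vertices, and cost $Q^*$. Then, with probability at least $1-2^{-n-1}$, the procedure finds a labeling of cost at most $(1+4\eta)Q^*+8\sigma s$.*

**Proof.** A *fractional labeling* $x$ assigns to each vertex $v$ a probability distribution $(x_{v,\ell})_\ell$ on its list, subject to $\sum_vx_{v,\bot}\le m$. Let $Q(x)$ be the expected cost when the labels are drawn independently.

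For $(v,\ell)\in I$, a vertex $w\ne v$ and a label $\ell'$ of $w$, define $\kappa(v,\ell;w,\ell')$ as follows. It is $0$ if these labels do not make $vw$ an error. Otherwise it is $1$ if $\ell'$ is the default label of $w$, and $1/2$ if not. Two default vertices never form an error in $G'$. Therefore
$$Q(x)=\sum_{(v,\ell)\in I}x_{v,\ell}\,h_x(v,\ell),\qquad\text{where}\quad h_x(v,\ell)=\sum_{w\ne v}\sum_{\ell'}\kappa(v,\ell;w,\ell')\,x_{w,\ell'} .$$
Given estimates $g:I\to\mathbb R_{\ge0}$, define
$$\Psi_g(x)=\sum_{(v,\ell)\in I}\Big(x_{v,\ell}\,g(v,\ell)+\max\{0,\ h_x(v,\ell)-g(v,\ell)\}\Big).\tag{2}$$
Since $h_x$ is linear in $x$, minimizing $\Psi_g$ over fractional labelings is a linear program. Since $0\le x_{v,\ell}\le1$, we have $Q(x)\le\Psi_g(x)$ for every $g$.

▷ **Claim 20.** A fractional labeling $x$ can be rounded in polynomial time to a labeling with at most $m$ outliers and cost at most $Q(x)$.

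*Proof.* Put $y_v=x_{v,\bot}$. Fix the distribution of each label conditioned on not being $\bot$, choosing it arbitrarily if $y_v=1$. Then
$$Q=\sum_{\{v,w\}}\pi_{vw}(1-y_v)(1-y_w)$$
with coefficients $\pi_{vw}\ge0$. If $y_v$ and $y_w$ are both fractional, $Q$ is concave along the line on which only these two vary and $y_v+y_w$ is fixed. So we can make one of them integral without increasing $Q$.

Repeat until at most one coordinate is fractional, and round that one up. This does not increase $Q$, and it respects the budget because $m$ is an integer. Finally, fix the labels of the surviving vertices by the method of conditional expectations. ◁

Sample a set $R\subseteq V$ by including each vertex independently with probability $\rho$. The labels $x^*_w$ of the sampled vertices determine the estimates
$$g(v,\ell)=\sigma+\frac{1+\eta}{\rho}\sum_{w\in R\setminus\{v\}}\kappa(v,\ell;w,x^*_w).\tag{3}$$

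▷ **Claim 21.** $\mathbb E[\Psi_g(x^*)]\le(1+\eta)Q^*+2\sigma s$.

*Proof.* Fix $(v,\ell)\in I$ and write $h=h_{x^*}(v,\ell)$. Then $\mathbb E[g(v,\ell)]=\sigma+(1+\eta)h$. So the first terms in (2) have expected sum at most $\sigma s+(1+\eta)Q^*$.

The second term vanishes if $h\le\sigma$ or $\rho=1$. Otherwise, note that the sum in (3) has independent terms in $[0,1]$ and mean $\rho h$. The Chernoff bound gives
$$\Pr[g(v,\ell)<h]\le\exp\!\Big(-\tfrac12\big(\tfrac{\eta}{1+\eta}\big)^2\rho h\Big)\le\exp(-\eta^2\rho h/8)=\Gamma^{-h/\sigma}.$$
The function $z\mapsto z\Gamma^{-z}$ decreases for $z\ge1$. Hence the second term has expectation at most $h\Gamma^{-h/\sigma}\le\sigma/\Gamma$. Summing over $I$ gives at most $\sigma s$. ◁

Let $I_R=\{(v,\ell)\in I:v\in R\}$. The random variable $\Psi_g(x^*)-Q^*$ is nonnegative. By Markov's inequality, the following three events hold together with probability at least $1-\frac14-\frac18-\frac18=\frac12$:

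- $\Psi_g(x^*)\le(1+4\eta)Q^*+8\sigma s$;
- $|I_R|\le8\rho s\Gamma$;
- at most $8\rho s$ vertices of $R$ are non-default in $x^*$.

The procedure discards the sample if $|I_R|>8\rho s\Gamma$. Otherwise it enumerates all labelings of $R$ with at most $j=8\rho s$ non-default vertices. Each is described by a subset of $I_R$, so their number is at most
$$\sum_{i\le j}\binom{|I_R|}{i}\le\Gamma^{j}(1+1/\Gamma)^{|I_R|}\le(e\Gamma)^{j}.$$
For each guess, it forms the estimates (3), minimizes $\Psi_g$, and rounds the minimizer by Claim 20.

When the three events hold, the restriction of $x^*$ to $R$ is among the guesses. That guess yields a labeling of cost at most $\Psi_g(x^*)$. Taking the best result over $n+1$ independent samples gives the stated probability. ◀

### 4.5 Removing the Assumption on $k$

Because $\mathsf{cc}$ is hard to approximate within $1+\varepsilon$, we cannot simply try every $k$ and keep the best set. We instead use a first round of calls to estimate $k$ within a constant factor.

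**Proof of Theorem 3.** Put $\eta=\varepsilon/(16\cdot10^4)$, $k_0=\max\{1,m^2/r\}$ and $\mu=\max\{\mathsf{Opt},k_0\}$.

Run Algorithm 1 for $k=k_0,2k_0,4k_0,\dots$, stopping after the first value that is at least $n^2$. For each returned set $X$, cluster $G-X$ with the $4$-approximation of [9]. Let $\hat k$ be the larger of $k_0$ and the least cost obtained. Every returned set respects the budget, so $\hat k\ge\mathsf{Opt}$.

One of the tested values lies in $[\mu,2\mu]$. By Theorem 12, except with probability $2^{-n-1}$, its set satisfies $\mathsf{cc}(G-X)\le2\mu$, and then $\hat k\le8\mu$.

Now run Algorithm 1 with $k=\hat k$ and return its set $X$. With overall probability at least $1-2^{-n}$,
$$\mathsf{cc}(G-X)\le\mathsf{Opt}+10^4\eta\cdot8\mu=\mathsf{Opt}+\varepsilon\mu/2 .$$
This proves the guarantee if $\mu=\mathsf{Opt}$ or $\mu=m^2/r$. If $\mu=1$, then $\mathsf{cc}(G-X)=\mathsf{Opt}$, because costs are integers. Every call has $r_k\le r+2$, which gives the first running time.

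For the last statement, use $k_0=1$. Then $\mu\in\{\mathsf{Opt},1\}$, so there is no additive term. Every call has $r_k\le m^2+2$, and Theorem 12 bounds the total time by $2^{c_\varepsilon m\log(m+1)}n^{O(1)}$. ◀

## A Hardness of Exact Budgets on General Graphs

**Proof of Theorem 6.** Let $(J,m)$ be a Vertex Cover instance with $N\ge m$ vertices and at least one edge, and put $T=N^{\lceil4/\delta\rceil}$. Keep the vertices of $J$. Replace each edge $uv$ by $T$ four-cycles $u,w,v,w'$, each with its own two new vertices $w$ and $w'$. In each cycle, label $w'u$ by $-$ and the other three edges by $+$. The resulting graph has $T\le n\le2TN^2$ vertices, so $m\le n^\delta$.

If $J$ has a vertex cover of size $m$, deleting it leaves a forest. The components formed by the $+$ edges of a forest are a clustering of cost zero.

Otherwise, every set of at most $m$ outliers misses both ends of some edge of $J$. At least $T-m$ of the cycles for that edge survive. They are edge-disjoint, and each contains an error because it has exactly one $-$ edge. Hence
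$$\mathsf{Opt}\ge T-N\ge T/2\ge n^{1-\delta},$$
where the last step uses $n^{1-\delta}\le2N^2T^{1-\delta}\le2T/N^2$ and $N\ge2$. ◀
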